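# Small World Graphs That Recover from Their Own Search Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph indexes such as Navigable Small World (NSW) graphs are a standard way to run nearest neighbor methods on large datasets. They are built by their own search: each new point is linked to the neighbors that a search of the current graph returns, so one failed search can cause others. It is widely believed that degree and beam width can nevertheless stay constant as the dataset grows, with fixed recall and logarithmic query cost. To our knowledge, this has not been proved for any graph built in this way.

We prove it for NSW with a modified search, which we call *self-correcting NSW*. Suppose $n$ points of any metric space are inserted in random order, with at most $K+1$ links each. A query around which the data has expansion rate $\lambda$ receives its exact nearest neighbors with probability at least $1-2\exp(-cK/\lambda^{11})$, **independently of $n$**. In doubling spaces, every query and insertion has cost logarithmic in the spread. Some modification is necessary: under the same hypothesis on the query, standard NSW needs degree or beam width $\Omega(\log\log n)$. We also show that $O(\log\log n)$ suffices for it.

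## 1 Introduction

Nearest neighbor classification, regression and retrieval all depend on finding close training points quickly. In practice this is often done with a graph index, such as NSW (Malkov et al., 2014), its hierarchical version HNSW (Malkov and Yashunin, 2020), or DiskANN (Subramanya et al., 2019). These methods use one routine for two purposes. The search that answers queries also chooses the edges of every new point. Malkov and Yashunin (2020, Section 4.2) argue that constant degree and constant beam width give a fixed recall with $O(\log n)$ query cost and $O(n\log n)$ construction cost. Their derivation assumes exact Delaunay graphs. For the graph that is actually built they rely on simulations, and they call for further analysis.

However, existing guarantees concern graphs whose edges follow an exact geometric rule. Laarhoven (2018) and Prokhorenkova and Shekhovtsov (2020) study neighborhood graphs on random data, and Bhamidi et al. (2026) study a hierarchy of proximity graphs. Indyk and Xu (2023) prove guarantees for an exhaustive version of DiskANN, and show experimentally that the search-built versions can fail. Har-Peled et al. (2026) and Giliberti et al. (2026) design graphs with worst-case guarantees. Classical metric data structures are efficient in low intrinsic dimension because their construction keeps them correct at every scale (Karger and Ruhl, 2002; Krauthgamer and Lee, 2004; Beygelzimer et al., 2006). A search-built graph with constant parameters has no such invariant. Errors can occur at a constant rate at each of about $\log n$ scales, and every error changes the graph on which later insertions rely.

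In this paper, we show that such a graph can tolerate these errors. We precede the beam search of NSW by a short randomized descent in the same graph. The failure probability is then exponentially small in the number of links per point, with no dependence on $n$ (Theorem 1), and the cost is logarithmic (Theorem 2). The proof makes no attempt to show that the graph is correct at coarse scales. It shows that the construction restarts near the query, at a rank that does not depend on $n$.

Finally, we determine what happens without the modification. The failure probabilities of different scales then accumulate, and parameters of order $\log\log n$ are necessary and sufficient (Theorems 3 and 4).

## 2 Background of Search-built Graphs

In this section, we define the standard algorithm and the parameter in which our bounds are stated.

**Setting.** Let $P$ be a set of $n$ points in a metric space with distance $D$, and let $q\notin P$ be a fixed query. Ties between distances are broken by a fixed order on $P$. The points are inserted in a uniformly random order $x_1,\dots,x_n$, and $G_t$ is the undirected graph after $t$ insertions. A point inserted later is *younger*.

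**Beam Search.** A beam search of width $W$ for a target $x$ begins with some vertices marked as *seen*. The *beam* consists of the $W$ seen vertices nearest to $x$. The search repeatedly *expands* the nearest unexpanded vertex of the beam, which marks all its neighbors as seen. It stops when the whole beam has been expanded.

**Standard NSW.** To insert $x_t$, run a beam search of width $W\ge K$ from $x_1$ in $G_{t-1}$, and link $x_t$ to the $K$ nearest vertices seen. A query is answered by a beam search of width $W_q$ from $x_1$. This is the algorithm of Malkov and Yashunin (2020) with one layer, simple neighbor selection and no degree cap.

**Local Expansion.** Write $|x|:=D(x,q)$, let $B(r)$ be the closed ball of radius $r$ around $q$, and let $N(r)$ count the points of $P$ in $B(r)$. The *local expansion rate* $\lambda=\lambda(q)$ is the smallest integer $\lambda\ge2$ such that

$$1+N(2r)\le\lambda\,(1+N(r))\qquad\text{for all } r\ge0 .$$

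This is the growth condition of Karger and Ruhl (2002), imposed only at $q$. Sort $P$ as $p_1,\dots,p_n$ by distance to $q$, and put $r_i:=|p_i|$ and $\operatorname{rank}(p_i):=i$. For $x,y\in P$ and any integer $a\ge0$,

$$|y|<2^a|x|\quad\Longrightarrow\quad \operatorname{rank}(y)<\lambda^a\operatorname{rank}(x). \tag{1}$$

Indeed, $r=2^{-a}|y|$ satisfies $1+N(r)\le\operatorname{rank}(x)$, and $\operatorname{rank}(y)\le N(2^ar)$.

**Ranks in a Random Order.** The position of $p_i$ in the insertion order of $p_1,\dots,p_i$ is uniform. Hence

$$\Pr[\,p_i\text{ is among the }K\text{ lowest-ranked points present when it arrives}\,]=\frac{\min(K,i)}{i}. \tag{2}$$

These are the weights in the Shapley value recursions for nearest neighbor models (Jia et al., 2019; Wang and Jia, 2023). A point is a *record* if it has the lowest rank when it arrives. The events that $p_i$ is a record have probability $1/i$ and are independent (Rényi, 1962).

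## 3 Self-correcting NSW

### 3.1 Choosing Where the Beam Search Starts

Algorithm 1 gives each vertex $v$ a random threshold $\theta_v\in[1/3,1/2]$. A search begins with a *descent*, which always moves to the oldest younger neighbor that shrinks the distance by the required factor. The last vertex of the descent is its *endpoint*.

---

**Algorithm 1:** Self-correcting NSW with parameter $K$

*Search$(x)$*

1. Set $u\leftarrow x_1$.
2. While $u$ has a younger neighbor $v$ with $D(x,v)\le\theta_v D(x,u)$, move $u$ to the oldest such $v$.
3. Run a beam search of width $K$ from the vertices of the descent, for at most $K$ expansions.
4. Return the endpoint $u$ and the set $S$ of expanded vertices in the final beam.

*Insert$(x)$*

5. Unless the graph is empty, compute $(u,S)\leftarrow$ Search$(x)$, and link $x$ to $u$ and to every vertex of $S$.
6. Draw $U$ uniformly from $[0,1]$ and set $\theta_x\leftarrow\frac12-\frac16U^{1/K}$.

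---

Following a query through the insertion history goes back to Clarkson (1999). Har-Peled et al. (2026) scan edges in order and move at the first sufficient improvement, in a graph derived from a greedy permutation. The use of random radii to avoid cutting a small ball comes from padded decompositions (Bartal, 1996).

### 3.2 Recall and Cost

Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every metric space, every $P$ and $q$, and every $\delta\in(0,1)$. If*

$$K\ge C\lambda^{11}\ln(2/\delta),$$

*then with probability at least $1-\delta$ over the order and the thresholds, the set $S$ returned by* Search$(q)$ *in $G_n$ contains the $\min(n,\lfloor K/\lambda^7\rfloor)$ nearest neighbors of $q$.*

The algorithm does not use $\lambda$, so a single index gives each query the guarantee for its own expansion rate.

The proof has three parts. First, records are independent, so with high probability some long interval of ranks contains no record. Such an interval occurs below a rank that depends only on $K$, $\lambda$ and $\delta$. The record $z$ that jumps over it is far closer to $q$ than all earlier points.

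Second, before $z$ arrives, all targets in a small ball containing $z$ and $q$ are likely to share one endpoint, however poor that endpoint is. The point $z$ is linked to it. New edges can extend a descent but never redirect it, so all later descents into the ball pass through $z$.

Third, the construction inside the ball behaves like a fresh one started at $z$. A union bound is therefore needed only over the boundedly many scales inside the ball.

For the cost, recall that $P$ has *doubling dimension* $d$ if every ball in $P$ can be covered by $2^d$ balls of half the radius. Its *spread* $\Delta$ is the ratio of its largest to its smallest pairwise distance.

**Theorem 2.** *The graph of Algorithm 1 has at most $(K+1)n$ edges. Suppose $P$ has doubling dimension $d$ and spread $\Delta$, and edges are stored by length. Then every insertion and every query uses $O(K^2\,16^d\log(2\Delta))$ distance evaluations, for every order and all thresholds.*

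## 4 Error Accumulation in Standard NSW

Theorem 1 is false for the standard search, even if the construction beam is unlimited.

**Theorem 3.** *For every $J\ge1$ there is an instance with $n=2^{J+2}-2$ and $\lambda(q)\le3$ that has the following property. For all $K$, $W\ge K$ and $W_q$, standard NSW finds the nearest neighbor of $q$ with probability at most $\exp(-(J-m)64^{-m})$, where $m=\max(K,W_q)$.*

In particular, the success probability tends to zero if $m\le\frac17\log_2\log_2n$. This order is tight.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for every $P$, $q$ and $\delta\in(0,1)$. If*

$$K\ge C\lambda^{16}\ln\frac{2+\log_2n}{\delta}\qquad\text{and}\qquad W\ge64\lambda^4K,$$

*then with probability at least $1-\delta$, standard NSW with any $W_q\ge1$ finds the nearest neighbor of $q$ within $2+\log_2n$ expansions.*

The difficulty in Theorem 4 is that a beam search takes the best edge regardless of its age. It could therefore jump to a young vertex that has no useful edges. The proof shows that such a vertex would never have created the long edge leading to it.

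## 5 Extension: Samples from an Arbitrary Density

We now turn to the statistical setting, where the expansion hypothesis can be dropped.

**Theorem 5.** *Let $\mu$ be any distribution with a density on $\mathbb R^d$, let $k\ge1$, and let $\delta\in(0,1)$. There is $K=K(\mu,k,\delta)$ such that the following holds for every $n\ge k$. If $x_1,\dots,x_n,q$ are drawn independently from $\mu$, then Algorithm 1 returns the $k$ nearest neighbors of $q$ with probability at least $1-\delta$. If the density is bounded and has bounded support, the expected number of distance evaluations is $O(\log n)$ per query and $O(n\log n)$ for the construction.*

Consequently, the $k$-nearest neighbor classifier computed from this linear-size index has risk within $\delta$ of the exact classifier, at every sample size.

## 6 Conclusion

A graph built by its own search can have constant average degree, constant beam width, logarithmic cost and fixed recall at all sample sizes. Under local expansion, standard NSW needs parameters of order $\log\log n$, and a change to the search removes this dependence. We have not optimized the powers of $\lambda$, and our results do not cover rules that delete edges. The instance in Theorem 3 has large doubling dimension, so it remains open whether standard NSW works with constant parameters on smooth low-dimensional data.

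## Appendix A: Proofs

Let $n_t(r)$ be the number of points among $x_1,\dots,x_t$ in $B(r)$, and let $n_t[i]$ be the number with rank at most $i$. We use three properties of beam search.

- **(B1)** Suppose that a closed ball around the target contains at most $K$ vertices, including a starting vertex $u$. Then line 3 of Algorithm 1 puts in $S$ the whole component of $u$ in the subgraph induced by that ball. Indeed, until this component has been expanded, the nearest unexpanded seen vertex lies in the ball.
- **(B2)** Suppose that a search of width $W$ runs to completion, and that a closed ball around the target contains at most $W$ seen vertices. Then all of them have been expanded. Hence so have their components in the subgraph induced by the ball.
- **(B3)** A search from $x_1$ begins by expanding the *greedy path*. This path moves to the neighbor nearest to the target for as long as that neighbor is an improvement.

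### A.1 Proof for Theorem 1

We first state a deterministic lemma. Fix $\sigma>0$, and put $R_j:=8^{-j}\sigma$ and $B_j:=B(R_j)$ for $j\ge0$. Let $z_j$ be the first point inserted in $B_j$ and $t_j$ its insertion time, with $t_j=\infty$ if there is none.

**Lemma 6.** *Assume that*

*(a) for all $t\ge t_0$ and all targets $x\in B_0$, the descent for $x$ in $G_t$ visits $z_0$;*

*(b) for all $j\ge0$ and $t\le n$ with $t<t_{j+2}$, we have $n_t(16R_j)\le K$.*

*If $t_j\le t\le n$ and $n_t(16R_j)\le K$, then for every target $x\in B_j$, the set $S$ returned in $G_t$ contains all vertices of $G_t$ in $B_j$.*

*Proof.* We use induction on $j$, and for fixed $j$ on $t$. Applied to earlier insertions, the induction hypothesis gives two facts.

- For $i<j$, the points of $B_i$ inserted up to time $t_{i+2}$ are pairwise adjacent. This uses (b).
- The vertices of $G_t$ in $B_j$ are pairwise adjacent.

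We claim that for $0\le i\le j-1$, the descent for $x$ visits a vertex of $B_i$ inserted no later than $t_{i+1}$. For $i=0$ this follows from (a).

Suppose the claim holds for some $i\le j-2$, so that $x\in B_{i+2}$ and $t_{i+2}\le t$. Let $u$ be the last vertex of the descent that lies in $B_i$ and was inserted no later than $t_{i+2}$. If $u\notin B_{i+1}$, then $z_{i+2}$ is a younger neighbor of $u$, and

$$D(x,z_{i+2})\le2R_{i+2}\le\tfrac13\cdot7R_{i+2}\le\tfrac13D(x,u).$$

So the descent moves on to a vertex $v$ inserted no later than $t_{i+2}$. This vertex satisfies $|v|\le R_{i+2}+\frac12(R_i+R_{i+2})\le R_i$, contradicting the choice of $u$. Thus $u\in B_{i+1}$, which proves the claim.

For $j\ge1$, the claim gives a vertex $u\in B_{j-1}$ of the descent that equals $z_j$ or is adjacent to it. For $j=0$, take $u=z_0$. In both cases, $u$ and the vertices in $B_j$ form a connected set within distance $9R_j$ of $x$. At most $n_t(10R_j)\le K$ vertices are that close to $x$, so (B1) applies. $\square$

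It remains to find a radius $\sigma$ for which (a) and (b) hold. Set

$$g:=\lceil2\log_2(60K/\delta)\rceil,\qquad\Gamma:=\lambda^g\ge K,\qquad m:=\lceil\Gamma\ln(3/\delta)\rceil .$$

Let $T_i$ be the earliest insertion time among $p_1,\dots,p_i$. If $n<\Gamma^{m+1}$, take $\sigma=r_n$. Then $z_0=x_1$, condition (a) is trivial, and we go directly to Step 3. For Steps 1 and 2, assume $n\ge\Gamma^{m+1}$.

**Step 1: a gap between records.** Say that there is a *gap at $i$* if no point with rank in $(i,\Gamma i]$ is a record. Equivalently, $T_i=T_{\Gamma i}$. This has probability

$$\prod_{l=i+1}^{\Gamma i}\Big(1-\frac1l\Big)=\frac1\Gamma .$$

The gaps at $\Gamma,\Gamma^2,\dots,\Gamma^m$ are independent, so at least one occurs with probability at least $1-\delta/3$.

Condition on the event $E_i$ that the first of these gaps is at $i$. This event depends only on the relative order of $p_1,\dots,p_{\Gamma i}$. Put $\sigma:=r_i$ and $\rho:=r_{\Gamma i}$. By (1), $\rho\ge2^g\sigma$. Hence $t_0=T_{\Gamma i}$, and every point inserted before $z_0$ has rank above $\Gamma i$ and distance at least $\rho$ from $q$.

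**Step 2: condition (a).** The vertex $x_t$ is the youngest in $G_t$. So the descent for any target in $G_t$ is its descent in $G_{t-1}$, followed by at most one move, to $x_t$.

Fix the insertion order and reveal the thresholds one at a time. The links made by $x_t$ are determined before $\theta_{x_t}$ is revealed. Let $2\le t<t_0$, and let $u$ be the endpoint for $q$ in $G_{t-1}$. Call $t$ a *trial of phase $\ell\ge0$* if $x_t$ is linked to $u$ and $2^\ell\rho\le|u|<2^{\ell+1}\rho$. Put $\varepsilon_\ell:=2^{1-g-\ell}$, so that $\varepsilon_\ell\ge2\sigma/|u|$. Call the trial

- *close* if $\big|\theta_{x_t}-|x_t|/|u|\big|\le\varepsilon_\ell$;
- *decisive* if $\theta_{x_t}\ge|x_t|/|u|-\varepsilon_\ell$.

Replacing $q$ by a target in $B_0$ changes $D(\cdot,x_t)-\theta_{x_t}D(\cdot,u)$ by at most $3\sigma/2$. Suppose that no trial is close. Then, by induction on $t$, all targets in $B_0$ have the same endpoint $u$ in $G_{t_0-1}$. Line 5 links $z_0$ to this endpoint, and every $x\in B_0$ satisfies

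$$D(x,z_0)\le2\sigma\le\tfrac13(\rho-\sigma)\le\tfrac13D(x,u).$$

All these descents therefore move to $z_0$, and (a) holds. If $t_0=1$, then (a) is immediate.

To bound the probability of a close trial, stop the process at the first one. A decisive trial that is not close moves the endpoint for $q$ and at least halves its distance, which ends the phase. So each phase contains at most one decisive trial.

Let $F(y):=\Pr[\theta\ge\frac12-y]$. It equals $\min(1,6y)^K$ for $y\ge0$ and is zero otherwise. For a trial of phase $\ell$, put $y:=\frac12-|x_t|/|u|+\varepsilon_\ell$. Given the past, the trial is decisive with probability $F(y)$ and close with probability $F(y)-F(y-2\varepsilon_\ell)$. Both vanish if $y\le0$, which leaves two cases.

*Case 1: $y\ge\sqrt{\varepsilon_\ell}$.* By Bernoulli's inequality,

$$F(y)-F(y-2\varepsilon_\ell)\le\frac{2K\varepsilon_\ell}{y}F(y)\le2K\sqrt{\varepsilon_\ell}\,F(y).$$

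The expected sum of $F(y)$ over a phase is its expected number of decisive trials, which is at most one.

*Case 2: $0<y<\sqrt{\varepsilon_\ell}$.* The trial is close with probability at most $(36\varepsilon_\ell)^{K/2}$. Moreover, $y>0$ implies $|x_t|<|u|<2^{\ell+1}\rho$.

Let $Z_\ell$ count the points inserted before $t_0$ at distance less than $2^{\ell+1}\rho$ from $q$. By (1), their ranks are below $\lambda^{\ell+1}\Gamma i$. A point of rank above $\Gamma i$ precedes all of $p_1,\dots,p_{\Gamma i}$ with probability $1/(\Gamma i+1)$, independently of their relative order. So $\mathbb E[Z_\ell\mid E_i]\le\lambda^{\ell+1}$, and

$$\Pr[\text{some trial is close}\mid E_i]\le\sum_{\ell\ge0}2K\sqrt{\varepsilon_\ell}+\sum_{\ell\ge0}\lambda^{\ell+1}(36\varepsilon_\ell)^{K/2}\le\frac\delta6+\frac\delta{25}<\frac\delta3 .$$

The first sum is bounded using $2^{g/2}\ge60K/\delta$. The second is bounded using $36\varepsilon_\ell\le(\delta/25)2^{-(\ell+1)}$ and $2^{K/2}\ge2\lambda$.

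**Step 3: condition (b).** With either choice of $\sigma$, we have $N(\sigma)\le\Gamma^{m+1}$. Call $a\le n$ *crowded* if at least $K$ points of rank at most $2\lambda^{10}a$ are inserted before $T_a$. This has probability at most $(1-1/(2\lambda^{10}))^K$. So the unconditional probability that some power of two $a\le\min(n,\Gamma^{m+1})$ is crowded is at most

$$\big(1+(m+1)\log_2\Gamma\big)\exp\big(-K/(2\lambda^{10})\big).$$

The logarithm of the first factor is $O(\ln\lambda\cdot\ln(K/\delta))$. Hence the expression is at most $\delta/3$ when $K\ge C\lambda^{11}\ln(2/\delta)$ and $C$ is large enough.

Suppose that no such $a$ is crowded, and note that $16R_j=2^{10}R_{j+2}$. If $N(R_{j+2})=0$,  then $N(16R_j)<\lambda^{10}\le K$. Otherwise, let $a$ be the largest power of two not exceeding $N(R_{j+2})$. Then $N(16R_j)<2\lambda^{10}a$ and $t_{j+2}\le T_a$. In both cases (b) follows.

**Step 4: the query.** By Steps 1–3, conditions (a) and (b) hold together with probability at least $1-\delta$. Let $k:=\min(n,\lfloor K/\lambda^7\rfloor)$. Since $\Gamma\ge K$, we have $\sigma\ge r_k$.

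Take the largest $j$ with $R_j\ge r_k$. Then $16R_j<2^7r_k$, so (1) gives $N(16R_j)<\lambda^7k\le K$. Lemma 6 with $t=n$ and $x=q$ shows that $S$ contains $p_1,\dots,p_k$. $\square$

### A.2 Proof for Theorem 2

Each insertion adds at most $K+1$ edges.

Fix a vertex $u$ and $r>0$. The points of $P$ whose distance from $u$ lies in $[r,2r]$ can be partitioned into at most $16^d$ sets of diameter at most $r/4$. Suppose one of these sets already contains $K$ younger neighbors of $u$, and another point $v$ of the set arrives. Those neighbors pass the test in line 2, so $u$ is not the endpoint for $v$. If the search for $v$ expands $u$, it sees $K$ vertices nearer than $u$, so $u\notin S$. Thus $v$ is not linked to $u$.

It follows that $u$ has at most $K16^d$ younger neighbors with edge length in $[r,2r]$. Every degree is therefore $O(K16^d\log(2\Delta))$, and the $K$ expansions in line 3 meet the claimed bound.

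In the descent, a move from a vertex at distance $\rho$ from the target uses an edge with length in $[\rho/2,3\rho/2]$. Only such edges need to be tested, and at most $2K16^d$ of them lead to younger vertices. The same interval shows that, over the vertices from which a move is made, $\rho$ varies by a factor of at most $3\Delta$. Each move at least halves $\rho$, so there are at most $3+\log_2\Delta$ moves. $\square$

### A.3 Proof for Theorem 3

**The instance.** For $0\le j\le J$, level $j$ consists of $2^j$ *gates* and $2^j$ *decoys*. Index the points from $1$ to $n$ by increasing level, with gates before decoys within a level. For $x$ in level $j$, put $h(x):=4^j+\operatorname{index}(x)/(4n)$. Define

$$D(x,y):=h(x)+h(y)\quad(x\ne y),\qquad D(q,x):=h(x)+\tfrac12\mathbf 1[x\text{ is a gate}].$$

Since $h\ge1$, this is a metric. The distances from $q$ to level $j$ lie in $[4^j,4^j+\frac34]$, so an interval $(r,2r]$ meets at most one level. Hence $\lambda(q)\le\max_j(2^{j+2}-1)/(2^{j+1}-1)=3$. Every data point orders the other points by index, while $q$ prefers decoys to gates of the same level.

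**The graph.** We show by induction that each point is linked to its $K$ predecessors of lowest index, or to all predecessors if there are fewer.

Suppose this holds so far, and call the present vertex of lowest index the *leader*. Every other vertex has a neighbor of lower index: either the leader at its arrival, or the vertex that replaced it as leader. So the greedy path for a new point reaches the leader. The $K$ vertices of lowest index are pairwise adjacent, because of any two, the older was among the $K$ lowest-indexed predecessors of the younger. Expanding the leader therefore reveals all of them.

**Traps.** Call level $j\ge1$ a *trap* if, among the points of level at most $j$, the first $m$ to arrive are decoys of level $j$ and the next $m$ are gates of level $j$. Let $Z$ be the set of these $m$ decoys. Let $s$ be the time when the last of them arrives, and $s'$ the time when the last of the $m$ gates arrives. The description of the graph gives three facts.

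1. The set $Z$ is connected, since each of its points after the first is linked to the leader, which lies in $Z$.
2. Points inserted after $s$ link only to levels at most $j$. So a vertex of a higher level inserted before $s$ has no neighbor inserted after $s$.
3. Points inserted after $s'$ link only to gates of level $j$ or to lower levels. So all neighbors of $Z$ are inserted by time $s'$.

By fact 2, the search for $q$ sees only vertices inserted by time $s$ until it has seen a vertex of $Z$. The vertices of $Z$ are nearer to $q$ than all other vertices inserted by time $s'$.

While some but fewer than $W_q$ vertices of $Z$ are seen, facts 1 and 3 show that the beam contains an unexpanded vertex of $Z$ and that the next expansion is in $Z$. Once $W_q$ of them are seen, the beam is contained in $Z$ for the rest of the search. So the search never sees a level below $j$, and it misses $p_1$.

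For $j\ge m$ we have $2^j\ge2m$, so level $j$ is a trap with probability at least

$$\Big(\frac{2^j-m}{2^{j+2}}\Big)^{2m}\ge64^{-m}.$$

This event is independent of the relative order of the points in lower levels, which determines whether those levels are traps. The trap events are therefore independent, and the probability of no trap is at most $\exp(-(J-m)64^{-m})$. $\square$

### A.4 Proof for Theorem 4

Put $\Lambda:=\lambda^4$, so that (1) applies with distance factor $16$ and rank factor $\Lambda$. Let

$$L:=\Big\lceil64\ln\frac{2(2+\log_2n)}\delta\Big\rceil,\qquad A:=544\Lambda^3L .$$

For large enough $C$, we have $K\ge8\Lambda A$. Consider the following events.

- **(E1)** $n_t[i]\le8\max(ti/n,L)$ for all $t\le n$ and all $i$.
- **(E2)** $n_t[i]\ge ti/(8n)$ for all $t,i\le n$ with $ti/n\ge L$.
- **(E3)** Whenever $s>K$ and $x_s$ is among the $K$ lowest-ranked of $x_1,\dots,x_s$, one of the $K$ predecessors nearest to $x_s$ was inserted by time $s/(64\Lambda)$.

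The count $n_t[i]$ is hypergeometric. Such a variable $X$ satisfies the binomial Chernoff bounds (Hoeffding, 1963): $\Pr[X\ge2M]\le e^{-M/3}$ for $M\ge\mathbb EX$, and $\Pr[X\le\frac12\mathbb EX]\le e^{-\mathbb EX/8}$. Apply these when $t$ and $i$ are powers of two or equal to $n$, and use monotonicity for the other values. This shows that (E1) or (E2) fails with probability at most $2(2+\log_2n)^2e^{-L/32}\le\delta/2$.

For (E3), condition on $x_s$ and on the set of its predecessors. The insertion times of its $K$ nearest predecessors form a uniform $K$-subset of $\{1,\dots,s-1\}$. They all exceed $s/(64\Lambda)$ with probability at most $e^{-K/(128\Lambda)}$. By (2), the expected number of relevant times $s$ is at most $\sum_i\min(K,i)/i\le K(1+\ln n)$. So (E3) fails with probability at most $K(1+\ln n)e^{-K/(128\Lambda)}\le\delta/2$.

Assume (E1)–(E3). Let $w_t$ be the lowest-ranked point of $G_t$, which is a record. By (E2),

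$$\operatorname{rank}(w_t)\le2Ln/t. \tag{3}$$

We prove the following statement by induction on $t$.

> $\mathsf S(t)$: if $B(R)$ contains a vertex of $G_t$, then the search in $G_t$ for any target in $B(R)$ sees a record in $B(R)$.

Assume $\mathsf S(s)$ for all $s<t$.

**Step 1: cliques.** *If $T\le t$ and $n_{T-1}(3R)\le K$, then the vertices of $G_T$ in $B(R)$ are pairwise adjacent.*

Consider these vertices in order of arrival. Each one after the first sees a record in $B(R)$. Its predecessors in $B(R)$ are pairwise adjacent and lie within distance $2R$ of it. At most $K$ predecessors are that close, so by (B2) it sees all of them and is linked to them.

By (1), (3) and (E1), we have $n_s(3|w_s|)\le16\Lambda L\le K$ for every $s$. Taking $R=|w_s|$ and $T=s+1$ shows that consecutive records of $G_t$ are adjacent. In particular, the records in any ball $B(R)$ form a connected set.

**Step 2: attachment to records.** *Let $y=x_s$, with $s\le t$, be one of the first $K$ inserted points of rank at most $j$. Then $G_s$ contains a path inside $B(3r_j)$ from $y$ to a record.*

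We may assume that $y$ is not a record, so $w_{s-1}\in B(r_j)$. Since $n_s[j]\le K$, (E2) gives $sj/n\le8K$. Then (1) and (E1) give $n_s(5r_j)\le64\Lambda K\le W$. By $\mathsf S(s-1)$, Step 1 and (B2), the search for $y$ expands every record in $B(3r_j)$.

If $w_{s-1}$ is among the $K$ nearest predecessors of $y$, then $y$ is linked to it. Otherwise, those $K$ predecessors all lie in $B(3r_j)$. By (E3), one of them, say $y'$, was inserted at a time $s'\le s/(64\Lambda)$. By (E1), $n_{s'}(9r_j)\le K$. So by Step 1, $y'$ equals or is adjacent to the first point inserted in $B(3r_j)$, which is a record. Hence $y$ sees $y'$ and is linked to it.

**Step 3: the greedy path.** Write $\tau(u)$ for the insertion time of $u$. Call $u$ *early* if $\tau(u)\operatorname{rank}(u)/n\le A$. The starting vertex $x_1$ is early.

Let $u$ be an early vertex of rank $i$ on the greedy path for a target $x$ in $G_t$. Put

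$$T:=\lfloor Kn/(8\Lambda i)\rfloor,\qquad w:=w_{\min(T,t)}.$$

We have $\tau(u)\le T$, and (E1) gives $n_{\min(T,t)}(3|u|)\le K$. By Step 1, $w$ equals $u$ or is adjacent to it, so $w$ is seen. If $T\ge t$ or $|w|\le|x|$, then $w$ is the record required by $\mathsf S(t)$.

Suppose instead that $T<t$ and $|x|<|w|$. By (3),

$$\operatorname{rank}(w)\le32\Lambda Li/K\le i/\Lambda,$$

so (1) gives $|u|\ge16|w|$. The greedy path therefore continues to a vertex $v$ with $D(x,v)\le D(x,w)<2|w|$. Thus $|v|<3|w|$, and

$$\operatorname{rank}(v)\le32\Lambda^2Li/K\le i/2. \tag{4}$$

We show that $v$ is early. Let $j:=N(3|u|/16)$. Both $v$ and $w$ have rank at most $j$. Also $j<i$ and $|u|<16r_{j+1}$, so (1) gives $i\le2\Lambda j$. Put $T':=\lceil16\Lambda Kn/i\rceil\ge T$, and suppose that $\tau(v)>T'$.

Then (E2) gives $n_{T'}[j]\ge K$. By Steps 1 and 2, the component of $w$ in the subgraph of $G_{T'}$ induced by $B(3r_j)$ has at least $K$ vertices. Their distance from $v$ is at most

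$$4r_j\le\tfrac{12}{16}|u|<\tfrac{13}{16}|u|\le D(v,u).$$

Since $v$ is younger than $u$, the edge between them was created by the search for $v$. That search expanded $u$, and hence saw $w$. It also saw fewer than $K$ vertices nearer than $u$. But then, by (B2), it saw the whole component of $w$ just described, which is a contradiction.

Hence $\tau(v)\le T'\le17\Lambda Kn/i$. Together with (4), this gives $\tau(v)\operatorname{rank}(v)/n\le544\Lambda^3L=A$, so $v$ is early. The rank at least halves at each such move, so eventually $T\ge t$ or $|w|\le|x|$. This proves $\mathsf S(t)$.

Finally, take $t=n$ and $x=q$. The case $|w|\le|x|$ cannot occur. After at most $\log_2n$ moves, the greedy path reaches a vertex that equals $w_n=p_1$ or is adjacent to it. By (B3), this holds for every $W_q\ge1$. $\square$

### A.5 Proof for Theorem 5

Given the set of sampled points, their order is uniform. So it suffices to bound $\lambda(q)$ in probability, uniformly in $n$.

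By the Lebesgue differentiation theorem, $\mu(B(2r))/\mu(B(r))\to2^d$ as $r\to0$ for $\mu$-almost every $q$. For $r\ge r_0>0$, this ratio is at most $1/\mu(B(r_0))$. Its supremum over $r>0$ is therefore almost surely finite. Choose $c$ such that the supremum is at most $c$ with probability at least $1-\delta/4$.

Given $q$, the variables $U_i:=\mu(B(|x_i|))$ are independent and uniform on $[0,1]$. Their empirical distribution function satisfies $\Pr[\sup_uF_n(u)/u>b]\le1/b$ for $b\ge1$ (Daniels, 1945). So with probability at least $1-\delta/4$,

$$N(r)\le(4/\delta)\,n\mu(B(r))\qquad\text{for all }r .$$

Let $U_{(i)}$ be the order statistics, with $U_{(n+1)}:=1$. The ratios $U_{(i)}/i$ are running averages of exchangeable spacings, so they form a reverse martingale with mean $1/(n+1)$. By Doob's maximal inequality, with probability at least $1-\delta/4$,

$$n\mu(B(r))\le nU_{(N(r)+1)}\le(4/\delta)(1+N(r))\qquad\text{for all }r .$$

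On the intersection of these three events, $\lambda(q)\le\lambda_0:=\lceil1+16c/\delta^2\rceil$. Theorem 1 with $K\ge\max\{C\lambda_0^{11}\ln(8/\delta),\,k\lambda_0^7\}$ gives the recall bound.

If the density is bounded, some pair of points is within distance $s$ with probability $O(n^2s^d)$. If the support is also bounded, it follows that $\mathbb E\log(2\Delta)=O(\log n)$. Subsets of $\mathbb R^d$ have doubling dimension $O(d)$, so Theorem 2 gives the cost bounds. $\square$
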